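# The Worst Case of the Primal-Relaxed Dual (GOP) Algorithm Is Exponential in a Power of 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GOP algorithm of Floudas and Visweswaran stops after finitely many iterations for each tolerance ε > 0. We determine how large this number can be. Consider problems with a fixed number m ≥ 2 of complicating variables, feasible primal problems and linear qualifying constraints. Fix sufficiently large bounds on the diameter of the domain, the Lipschitz constants of the cuts, and the number of connected variables per iteration. The worst-case iteration count is then exp(Θ(ε^{-m/2})), although a grid search on the hard instances needs only O(ε^{-m}) linear programs. The hard instances depend on ε, have size polynomial in 1/ε, and have two connected variables per iteration. The result covers both the published rule for selecting Lagrange functions and the branch-and-bound rule. An exponential lower bound is also proved for bilinear programs with m = 3. Finally, a small example shows that the published rule can discard the global optimum.

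**Key Words.** Global optimization, primal-relaxed dual approach, bilinear programming, worst-case complexity.

## 1. Introduction

Floudas and Visweswaran (Ref. 1) extended generalized Benders decomposition (Ref. 2) to problems that are convex in each of two groups of variables. Their GOP algorithm avoids a nonconvex master problem. It splits the space of the complicating variables y at the current iterate, solves a convex subproblem on each part, and stores the solutions. Later work gave tests that eliminate subproblems (Ref. 3), a branch-and-bound form (Ref. 4), and a generalization (Ref. 5). See Ref. 6 for a survey and Ref. 7 for an application in statistics. The proof of finite ε-convergence in Ref. 1 is a compactness argument. We know of no published worst-case iteration bound.

For related methods, Ref. 9 counts the iterations of Piyavskii's univariate algorithm (Ref. 8), and Ref. 10 studies the convergence order of bounding schemes. Exponential lower bounds are known for Kelley's method (Ref. 11) and for general branch-and-bound trees (Ref. 12), but they are exponential in the dimension of the space being searched. In a fixed dimension m, the usual packing argument suggests a bound of O(ε^{-m}).

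We show that this expectation holds for GOP when m = 1 and fails for every m ≥ 2. For instance, with two complicating variables, Lipschitz constants below 6 and ε = 1/400, the algorithm can take more than $2^{97}$ iterations.

Sections 2 and 3 state the assumptions and the algorithm. Section 4 proves the upper bound, and Section 5 the matching lower bound. Section 6 treats bilinear programs. Section 7 gives a counterexample to the global optimality theorem of Ref. 1, which is why we cover more than one selection rule.

## 2. Statement of the Problem

Consider

$$v^*=\min\{f(x,y):\ g(x,y)\le0,\ h(x,y)=0,\ x\in X,\ y\in Y\}. \tag{1}$$

Here $X$ is a box whose bounds are included in $g$, and $Y\subset\mathbb R^m$ is compact and convex. Let $v(y)$ be the value of the *primal problem*, obtained by fixing $y$. We call $y$ *ε-optimal* if $v(y)\le v^*+\epsilon$. The Lagrange function is $L=f+\lambda^Th+\mu^Tg$.

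**Conditions (H).**

(a) The functions are continuous, and differentiable in $x$. In each of $x$ and $y$ separately, $f$ and $g$ are convex and $h$ is affine.

(b) Every primal problem is feasible. The sets of optimal multipliers are nonempty and locally uniformly bounded.

(c) For every primal solution $x^K$ with multipliers $\lambda^K,\mu^K$, the vector $G^K(y)=\nabla_xL(x^K,y,\lambda^K,\mu^K)$ is affine in $y$.

These conditions include the hypotheses of Theorem 7.1 and Property 4.3 of Ref. 1.

## 3. The GOP Algorithm

Suppose that the primal problem has been solved at $y^K$, so that $G^K(y^K)=0$. A variable $x_i$ is *connected* if $G_i^K$ is not constant. Each assignment $B$ of lower or upper bounds to the connected variables gives a *piece*

$$\ell^K_B(y)=L(x^K,y,\lambda^K,\mu^K)+\sum_{i\ \mathrm{connected}}G_i^K(y)\,(x_i^B-x_i^K).$$

Its *qualifying constraints* are $G_i^K(y)\ge\delta$ when $x_i^B$ is a lower bound, and $G_i^K(y)\le-\delta$ otherwise. The parameter $\delta\ge0$ is the perturbation of Remark 6.1 in Ref. 1. Every piece is convex and satisfies

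$$\ell_B^K(y^K)=v(y^K). \tag{2}$$

Starting from $y^1\in Y$, iteration $K$ proceeds as follows.

**Step 1.** Solve the primal problem at $y^K$. Put $U=\min_{J\le K}v(y^J)$.

**Step 2.** Select pieces from earlier iterations, as in Definition 3.1.

**Step 3.** For each $B$, minimize over $Y$ the maximum of $\ell_B^K$ and the selected pieces, subject to the qualifying constraints of all these pieces. If this *relaxed dual subproblem* is feasible, store one solution and its value.

**Step 4.** Stop if no stored value is less than $U-\epsilon$. Otherwise, remove a stored solution of least value and call it $y^{K+1}$.

**Definition 3.1.** A selection is *admissible* if it has two properties:

(a) It contains every piece of the subproblem that produced $y^K$.

(b) Any further piece has its qualifying constraints satisfied at $y^K$, with nonzero left-hand sides.

The *full rule* selects all the pieces allowed by (b). The *tree rule* selects only those required by (a).

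For $\delta>0$, the full rule selects exactly the pieces that qualify at $y^K$, as prescribed in Ref. 1. For $\delta=0$, it agrees with Ref. 1 whenever that prescription is unambiguous. The tree rule is the basic branch-and-bound form of the method (compare Ref. 4). We do not analyze the reduction tests or the alternative formulations of Refs. 3 and 4.

Throughout, $D$ bounds the Euclidean diameter of $Y$, and $\Lambda$ is a Lipschitz constant on $Y$ for all pieces generated. The integer $n_c\ge1$ bounds the number of connected variables in any one iteration. Put

$$\rho=\epsilon/\Lambda,\qquad R=\Lambda D/\epsilon .$$

Iteration $J$ is a *child* of $K$ if $y^J$ was stored at iteration $K$. This makes the iterations a rooted tree in which each node has at most $2^{n_c}$ children.

**Remark 3.1.** Suppose that the next iterate were instead a minimizer of $\max_{J\le K}\min_B\ell_B^J$ over all of $Y$. By (2), the iterates would be $\rho$-separated, so there would be at most $(1+2R)^m$ of them. The lower bounds below therefore come from the splitting and storing in Steps 3 and 4.

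## 4. Upper Bound on the Number of Iterations

The first lemma looks at a convex set from a fixed distance, a device borrowed from Dudley (Ref. 13).

**Lemma 4.1.** Let $d\ge1$ and $0<\rho\le D$. Suppose that $z_1,\dots,z_n\in\mathbb R^d$ have mutual distances at most $D$, and that

$$\operatorname{dist}(z_i,\operatorname{conv}\{z_{i+1},\dots,z_n\})\ge\rho\qquad(i<n).$$

Then $n\le M_d(D/\rho)^{(d+1)/2}$, where $M_d$ depends only on $d$.

**Proof.** Scale so that $D=1$, and put $\psi_i(z)=\min_{j\ge i}|z-z_j|$. Then $\psi_1\le\dots\le\psi_n\le\psi_1+1$.

For $i<n$, choose a unit vector $\nu$ with $\nu\cdot(z_i-z_j)\ge\rho$ for all $j>i$. Consider the cylinder of points

$$z=z_i+s\nu+w,\qquad 1\le s\le2,\quad w\perp\nu,\quad |w|\le\sqrt\rho .$$

On this cylinder, $\psi_{i+1}\ge s+\rho$ and $\psi_i\le\sqrt{s^2+\rho}\le s+\rho/2$. The cylinder lies in the ball $Q$ of radius 4 about $z_n$, and its volume is a constant times $\rho^{(d-1)/2}$. Hence $\int_Q(\psi_{i+1}-\psi_i)$ is at least a positive constant times $\rho^{(d+1)/2}$. These $n-1$ integrals sum to at most the volume of $Q$. □

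**Lemma 4.2.** Consider any finite initial part of a run with admissible selections. Let $S_K$ be the convex hull of the iterates of $K$ and its descendants.

(a) If $J$ is a child of $K$, then $\operatorname{dist}(y^K,S_J)\ge\rho$.

(b) If $J\ne K$ and neither descends from the other, then $S_J$ and $S_K$ have disjoint interiors.

**Proof.** (a) Let $\ell$ be the piece of iteration $K$ in the subproblem that produced $y^J$. By admissibility, $\ell$ occurs in the subproblems that produced all descendants of $J$. By Step 4 and (2), these iterates and $y^J$ satisfy $\ell(y)<\ell(y^K)-\epsilon$. Convexity extends this inequality to $S_J$. The Lipschitz bound gives (a).

(b) At the last common ancestor, the two branches use different pieces. Their qualifying constraints are inherited, and they place $S_J$ and $S_K$ on opposite sides of a hyperplane. □

**Theorem 4.1.** Assume Conditions (H), admissible selections and $\delta\ge0$. If $R<1$, there is only one iteration. If $R\ge1$, the number of iterations is at most

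$$1+R\quad(m=1),\qquad\qquad \exp\big(M'_m\,n_c\,R^{m/2}\big)\quad(m\ge2),$$

where $M_m'$ depends only on $m$.

**Proof.** It suffices to bound every finite initial part of the run. The case $R<1$ follows from Lemma 4.2(a).

Let $m=1$. If neither of two nodes descends from the other, their iterates lie on opposite sides of the iterate of their last common ancestor. By Lemma 4.2(a), all iterates are therefore $\rho$-separated. This gives the first bound.

Let $m\ge2$. Call $K$ *thin* if $S_K$ lies within distance $\rho/4$ of a hyperplane, and *thick* otherwise. Descendants of thin nodes are thin.

A convex body of minimal width $W$ contains the ball of radius $W/(m+1)$ about its centroid (Ref. 14). So for a thick node, $S_K$ contains a ball of radius $\rho/(2m+2)$. By Lemma 4.2(b), at most $((2m+2)R)^m$ thick nodes have no thick child. By Lemmas 4.1 and 4.2(a), a descending path has at most $M_mR^{(m+1)/2}$ nodes. The number of thick nodes is thus at most

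$$T=((2m+2)R)^mM_mR^{(m+1)/2}.$$

Now take a descending path from a thin node $K$, and project its iterates onto the hyperplane associated with $K$. Every point of $S_K$ moves by at most $\rho/4$. Lemma 4.1 therefore applies to the projections, with $d=m-1$ and separation $\rho/2$. The path has at most $H=M_{m-1}(2R)^{m/2}$ nodes, so the subtree of $K$ has at most $2^{n_cH}$ nodes.

There are at most $1+2^{n_c}T$ maximal thin subtrees. The total number of nodes is at most $T+(1+2^{n_c}T)2^{n_cH}$, which gives the second bound. □

## 5. A Matching Lower Bound

Write $y=(p,t)$, with $p\in\mathbb R^{m-1}$ and $t\in[0,1]$. We make $p$ follow a sequence as long as Lemma 4.1 permits, up to a constant factor. Each step also bisects the current range of $t$, and both halves must then take the next step separately.

### 5.1. Construction

Fix $m\ge2$ and $0<\epsilon\le1/16$. Put

$$q=\lfloor(4\epsilon)^{-1/2}\rfloor,\qquad r=q^{-2},\qquad N=q^m-1 .$$

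Then $4\epsilon\le r\le16\epsilon$ and $N\ge3$. List the points

$$(\xi,\ |\xi|^2+ir),\qquad \xi\in\{0,1/q,\dots,(q-1)/q\}^{m-2},\quad i\in\{0,\dots,q^2-1\},$$

as $p_0,\dots,p_N$, in nondecreasing order of $i$. For $m=2$, the component $\xi$ is absent. Let $\xi_k,i_k$ be the parameters of $p_k$, and define the affine functions

$$\varphi_k(\xi,\zeta)=\zeta-2\xi_k\cdot\xi+|\xi_k|^2-i_kr .$$

Since $\varphi_k(p_j)=|\xi_j-\xi_k|^2+(i_j-i_k)r$, we have

$$\varphi_k(p_k)=0,\qquad \varphi_k(p_j)\ge r\quad(j>k). \tag{3}$$

Take $Y=[0,m]^{m-1}\times[0,1]$ and

$$\eta=\frac r{16N},\qquad \tau=2^{-N}\eta,\qquad \Gamma=\frac{2^{-N}\tau}{N}.$$

Note that $\tau+\Gamma<\eta$ and $3\eta\le\epsilon$. For $0\le k\le N-1$, define

$$c_k=r\Big(1-\frac k{2N}\Big),\qquad \gamma_k=\frac{2^{k-N}\Gamma}{m},$$

$$F_k(p)=\gamma_k\big(m+\|p-p_{k+1}\|_\infty\big),\qquad C_k(p)=\max\{c_k-\varphi_k(p),0\}+F_k(p).$$

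Thus $r/2<c_k\le r$, and consecutive $c_k$ differ by $8\eta$. On $Y$, the definitions and (3) give

$$0<F_0\le F_1\le\dots\le F_{N-1}\le\Gamma,\qquad C_k(p_j)=F_k(p_j)\quad(j>k). \tag{4}$$

In particular, $p_{k+1}$ is the unique minimizer of $C_k$. The problem is

$$\begin{aligned}
\min\quad& z+e+\eta ut+\tau t,\\
\text{s.t.}\quad& C_k(p)+x_k\big[\varphi_k(p)+\eta(1+t)\big]\le z,\qquad 0\le k\le N-1,\\
&-e\le u\le e,\\
&0\le x_k\le1,\quad -1\le u\le1,\quad -2\le e\le2,\quad -Z\le z\le Z .
\end{aligned} \tag{5}$$

The complicating variables are $(p,t)\in Y$, and the starting point is $y^1=(p_0,0)$. The constant $Z$ exceeds the largest absolute value that the left sides of the first $N$ constraints take on the given boxes.

The functions in (5) are affine in $(x,u,e,z)$, and convex and piecewise linear in $y$. The primal problems are linear programs with a common strictly feasible point, so their multipliers are uniformly bounded. Hence Conditions (H) hold. By (4),

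$$v^*\le v(p_N,0)\le\Gamma. \tag{6}$$

### 5.2. The Primal Problems

An iterate or stored solution with $p=p_k$ is said to be of *generation* $k$.

**Property 5.1.** Let $y^K=(p_k,t^K)$ with $k\le N-1$. Then $c_k\le v(y^K)\le c_k+\eta$, the multipliers are unique, and

$$L=C_k(p)+\tau t+x_k\big[\varphi_k(p)+\eta(t-t^K)\big]+\eta u(t-t^K). \tag{7}$$

**Proof.** Since $\eta t^K<1$, every optimum has $u=e=0$. Stationarity in $u$ and $e$ determines the multipliers of $-e\le u\le e$, and leaves the last term of (7).

In constraint $k$, the coefficient of $x_k$ is positive. Its left side is therefore least at $x_k=0$, where it equals $c_k+F_k(p_k)$. The left side of every other constraint $j$ can be made less than $c_k$:

- If $j<k$, then $x_j=0$ gives at most $\Gamma$.
- If $j>k$ and $\varphi_j(p_k)\ge0$, then $x_j=0$ gives at most $c_j+\Gamma$.
- If $j>k$ and $\varphi_j(p_k)<0$, then $x_j=1$ gives at most $c_j+2\eta+\Gamma$.

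Thus $v(y^K)=c_k+F_k(p_k)+\tau t^K$. Moreover, there is an optimum at which every constraint $j\ne k$ is slack, as are the bounds on its $x_j$. Their multipliers vanish. Stationarity in $z$ gives multiplier 1 to constraint $k$. Stationarity in $x_k$ gives multiplier $\eta(1+t^K)$ to $x_k\ge0$. This yields (7). □

There are two connected variables, $x_k$ and $u$. Put $\delta'=\delta/\eta$. The two pieces with $x_k=0$ will be called *forward*. On their qualifying regions they equal

$$C_k(p)+\tau t-\eta|t-t^K|. \tag{8}$$

Both require $\varphi_k(p)+\eta(t-t^K)\ge\delta$. The *right* piece also requires $t\ge t^K+\delta'$, and the *left* piece requires $t\le t^K-\delta'$. A subproblem is named after its new piece.

The two *backward* pieces have $x_k=1$. Since $C_k+\varphi_k\ge c_k$, they are bounded below by

$$c_k-2\eta\ \ge\ v(y^K)-\epsilon\ \ge\ U-\epsilon.$$

Hence the solution of a backward subproblem never becomes an iterate. Since $|\nabla\varphi_k|\le2\sqrt m$, all four pieces have Lipschitz constant at most $4\sqrt m$.

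### 5.3. The Relaxed Dual Subproblems

**Property 5.2.** Let $\delta'\le1$, $1\le k\le N-1$ and $a<b$. Consider a subproblem whose pieces are all forward and of generation at most $k$. Suppose that:

(i) It contains a right piece $\ell_a$ created at $t=a$ and a left piece $\ell_b$ created at $t=b$. One has generation $k$, and the other has generation $j<k$.

(ii) Every other piece is a right piece created at some $t\le a-\Gamma/\eta$, or a left piece created at some $t\ge b+\Gamma/\eta$.

Then the subproblem is feasible if and only if $b-a\ge2\delta'$. In that case it has a unique solution, of the form $(p_{k+1},t')$. With $V$ denoting its value,

$$\Big|t'-\frac{a+b}2\Big|\le\frac\Gamma{2\eta},\qquad \Big|V-\tau\frac{a+b}2+\eta\frac{b-a}2\Big|\le\Gamma. \tag{9}$$

**Proof.** The qualifying constraints force $t\in I=[a+\delta',b-\delta']$, so the condition is necessary. Assume that it holds. We first minimize $\max\{\ell_a,\ell_b\}$ subject only to $y\in Y$ and $t\in I$.

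The function $\ell_a$ is strictly decreasing in $t$, and $\ell_b$ is strictly increasing. At $p=p_{k+1}$ they agree at one value $t^\circ$. By (4) and (8), $t^\circ$ is obtained by moving from the midpoint of $I$, away from the end of generation $k$, through the distance

$$\frac{F_k(p_{k+1})-F_j(p_{k+1})}{2\eta}\in\Big[0,\frac\Gamma{2\eta}\Big].$$

*Case 1: $t^\circ\in I$.* Put $\theta=(\eta+\tau)/(2\eta)$. Both $\theta$ and $1-\theta$ exceed $1/3$, and $\theta\ell_a+(1-\theta)\ell_b$ does not depend on $t$. With $\sigma=\|p-p_{k+1}\|_\infty$, (4) gives

$$C_k(p)-C_k(p_{k+1})\ge\gamma_k\sigma,\qquad C_j(p)-C_j(p_{k+1})\ge-\gamma_j\sigma\ge-\gamma_k\sigma/2 .$$

The weighted average is therefore minimized only at $p=p_{k+1}$. It is a lower bound on $\max\{\ell_a,\ell_b\}$, with equality exactly where the two pieces agree. So the unique solution is $(p_{k+1},t')$ with $t'=t^\circ$.

*Case 2: $t^\circ\notin I$.* Let $t'$ be the endpoint of $I$ between its midpoint and $t^\circ$. The piece of generation $k$ is uniquely minimized at $(p_{k+1},t')$, and it is the larger of the two pieces there. This point is again the unique solution.

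In both cases the first bound in (9) holds. Since $C_j,C_k\ge0$, we have $V\ge\tau t'-\eta(b-a)/2$. Evaluation at $p_{k+1}$ and the midpoint gives $V\le\Gamma+\tau(a+b)/2-\eta(b-a)/2$. The second bound follows.

It remains to restore the omitted constraints. By (4), (8) and (ii), every other piece is at most $\max\{\ell_a,\ell_b\}$ at the solution, and its constraint on $t$ holds. By (3), each remaining qualifying constraint has left side at least $r-\eta\ge\delta$ there. □

### 5.4. Progress of the Algorithm

**Theorem 5.1.** Let $m\ge2$ and $0<\epsilon\le1/16$, and put $q=\lfloor(4\epsilon)^{-1/2}\rfloor$. Apply the algorithm to (5) from $y^1=(p_0,0)$, with any admissible selections.

(a) If $0\le\delta\le\tau$, it performs more than $2^{q^m-3}$ iterations without finding an ε-optimal point.

(b) For every $\delta\ge0$, either the same conclusion holds, or the algorithm stops without having found an ε-optimal point.

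In these iterations, one may take $n_c=2$, $\Lambda=4\sqrt m$ and $D=m^{3/2}$.

**Proof.** By Property 5.1 and (6), an iterate of generation at most $N-1$ satisfies $v>r/2>v^*+\epsilon$. While all iterates are of this kind, $U-\epsilon>0$. The algorithm then cannot stop as long as a negative value is stored.

If $\delta'>1$, all subproblems of iteration 1 are infeasible, and (b) holds. Assume $\delta'\le1$.

At iteration 1, the right forward subproblem has the unique solution $(p_1,1)$, of value at most $\Gamma+\tau-\eta<0$. The left forward subproblem is infeasible if $\delta>0$, and has positive value if $\delta=0$. Hence $y^2=(p_1,1)$. The right forward subproblem of iteration 2 is likewise infeasible if $\delta>0$, and of positive value if $\delta=0$. Call these two subproblems *outer*, and all other forward subproblems *inner*.

Put $E=N\Gamma/(2\eta)=4^{-N}/2$. We prove the following statements by induction on the iterations, up to the first iterate of generation $N$.

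1. Each solution of an inner subproblem formed after iteration 1 has a generation $k\in\{2,\dots,N\}$, one more than that of its parent. Its $t$-coordinate is within $k\Gamma/(2\eta)\le E$ of an odd multiple $\bar t$ of $2^{1-k}$, called its *label*. The labels of $y^1$ and $y^2$ are 0 and 1. All labels are distinct.

2. The subproblem producing this solution contains the right piece of an ancestor with label $\bar t-2^{1-k}$, and the left piece of an ancestor with label $\bar t+2^{1-k}$.

3. Its value is within $(N+1)\Gamma$ of the *nominal value* $\tau\bar t-\eta2^{1-k}$.

4. Iterates occur in order of generation and, within a generation, in order of increasing $t$.

The nominal values are at most $-\tau$. In the order described in statement 4, they increase by at least $2^{2-N}\tau$ at each step. Since $2(N+1)\Gamma<2^{2-N}\tau$, the true values are negative and have the same strict order. New solutions belong to a later generation than the current iterate. Hence statement 3 and Step 4 preserve statement 4.

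Now let $y^K$ have generation $k$, where $1\le k\le N-1$. For an earlier iterate $y^J$, of generation $j$, we have

$$\varphi_j(p_k)+\eta(t^K-t^J)>0,\qquad t^K\ne t^J. \tag{10}$$

The first inequality follows from (3) if $j<k$, and from statement 4 if $j=k$. So every selected piece is forward. It is a right piece if $t^J<t^K$, and a left piece otherwise.

The labels of the iterates so far are distinct multiples of $2^{1-k}$. Their $t$-coordinates are therefore at least $2^{1-k}-2E\ge2^{-k}\ge\Gamma/\eta$ apart. The pieces of the ancestors with labels adjacent to that of $K$ are inherited. This follows from statement 2, or directly when $k=1$.

Thus Property 5.2 applies to each inner subproblem of iteration $K$, with

$$|(b-a)-2^{1-k}|\le2E. \tag{11}$$

Label its solution, if there is one, by the average of the labels of the two ends. Different subproblems receive different labels. The first bound in (9) gives statement 1, and statement 2 holds by construction. By the second bound, the value differs from the nominal value by at most $\Gamma+(\tau+\eta)E\le(N+1)\Gamma$. This completes the induction.

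Suppose that all inner subproblems formed at generations $1,\dots,N-2$ are feasible. By (11) and Property 5.2, this is so when $\delta\le\tau$, that is, when $\delta'\le2^{-N}$. Then generation $k$ has $2^{k-2}$ iterates for $2\le k\le N-1$. The first $2^{N-2}+1$ iterations are thus all performed, and none gives an ε-optimal point. Since $N-2=q^m-3$, this proves (a).

Otherwise, an inner subproblem formed at some generation $k\le N-2$ is infeasible. Then

$$2\delta'>2^{1-k}-2E>2^{-k}+2E.$$

By (11), all inner subproblems formed at generation $k+1$ are infeasible. The outer subproblems are infeasible too, because $\delta>0$. Once generations up to $k+1\le N-1$ have been processed, only backward solutions can remain, and the algorithm stops. This proves (b). □

**Corollary 5.1.** Fix $m\ge2$, $n_c\ge2$, $\Lambda\ge4\sqrt m$ and $D\ge m^{3/2}$. Use the full rule or the tree rule, with $\delta=0$. Let $W(\epsilon)$ be the largest number of iterations that can be performed within these bounds, over all starting points and all problems satisfying Conditions (H). Then

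$$\log W(\epsilon)=\Theta(\epsilon^{-m/2})\qquad(\epsilon\to0).$$

**Proof.** Combine Theorems 4.1 and 5.1(a), using $q^m\ge(16\epsilon)^{-m/2}$. □

**Remark 5.1.** No tie is exploited in the iterations counted. The multipliers are unique, the inner subproblems have unique solutions, and their values are distinct. By (10), no iterate lies on an earlier qualifying hyperplane. So for $\delta=0$ the published Step 2 is unambiguous, and it supplies one piece from every earlier iteration.

**Remark 5.2.** Problem (5) has $O(\epsilon^{-m/2})$ variables and constraints, and its coefficients have $O(N)$ bits. Its value function is

$$v(y)=\tau t+\max_k\min\{C_k(p),\ C_k(p)+\varphi_k(p)+\eta(1+t)\},$$

which is $4\sqrt m$-Lipschitz. Solving the primal problem on a grid of $O(\epsilon^{-m})$ points therefore finds an ε-optimal point.

## 6. Bilinear Problems

Problem (5) uses piecewise linear functions and very small coefficients. With three complicating variables, neither is needed for exponential growth.

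Let $n\ge1$ and $N=2n+2$. In this section put

$$\epsilon=\frac13,\qquad \gamma=\frac1{3N},\qquad \eta=\frac1{20},\qquad \eta_k=\frac{2N-k}{40N}\quad(1\le k\le N).$$

The $\eta_k$ decrease strictly and lie in $[\eta/2,\eta]$. Let $w_k=0$ for odd $k$ and $w_k=1$ for even $k$. The function $A_k(w)=k+1+|w-w_{k+1}|$ is affine on $[0,1]$. Take

$$Y=\{(s,w,t):\ s\le3N,\ \ 0\le w\le1,\ \ w\le2(s-1),\ \ 0\le t\le1\},$$

and consider the bilinear program

$$\begin{aligned}
\min\quad&\gamma s+z,\\
\text{s.t.}\quad&A_k(w)-s+x_k\big[2(s-k)+\tfrac15\big]+e+\eta_kut\le z,\qquad 1\le k\le N,\\
&-e\le u\le e,\\
&0\le x_k\le1,\quad -1\le u\le1,\quad -2\le e\le2,\quad 0\le z\le10N .
\end{aligned} \tag{12}$$

It has $O(n)$ variables and constraints, with coefficients of $O(\log N)$ bits. Conditions (H) hold for the same reasons as before. Taking $s=N+2$ gives $v^*\le(N+2)/(3N)\le1/2$.

Start at $y^1=(3N,0,0)$. There $v=1$, and some optimum has every constraint slack except $z\ge0$. Thus $L=\gamma s$, and no variable is connected. The single subproblem gives $y^2=(1,0,t^2)$ for some $t^2\in[0,1]$.

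Say that a point has *generation* $k$ if $k-\eta\le s\le k$ and $|w-w_k|\le\eta$. Let $y^K$ have generation $k\le N$. The left side of constraint $k$ is least at $x_k=u=e=0$, where it is at least $2-\eta$. With $u=e=0$, the left side of any other constraint $j$ is at most $6/5$, if we take $x_j=0$ for $j<k$ and $x_j=1$ for $j>k$. As in Property 5.1, we obtain $v(y^K)>1$ and

$$L=\gamma s+A_k(w)-s+2x_k(s-s^K)+\eta_ku(t-t^K).$$

The forward pieces ($x_k=0$) require $s\ge s^K+\delta/2$. On their regions they equal $\gamma s+A_k(w)-s-\eta_k|t-t^K|$.

For a subproblem formed at generation $k$, let $T_j$ be the set of values $t^J$ at which its pieces of generation $j$ were created. Define

$$\alpha(t)=\eta_k\operatorname{dist}(t,T_k),\qquad \beta(t)=\eta_{k-1}\operatorname{dist}(t,T_{k-1}),\qquad \Phi=\min\Big\{\alpha,\frac{\alpha+\beta}2\Big\},$$

with $\beta=+\infty$ if $k=1$.

**Property 6.1.** Let $0\le\delta\le1$, and let the selections be admissible. Until an iterate of generation $N+1$ occurs, the following statements hold.

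(a) We have $U=1$, and no backward solution becomes an iterate.

(b) Every solution of a forward subproblem formed at generation $k$ has generation $k+1$ and value $\gamma s$. Its $t$-coordinate maximizes $\Phi$ over the feasible range of $t$.

(c) From iteration 2 on, $s^K$ is nondecreasing. The algorithm does not stop while a forward solution is stored.

**Proof.** We use induction. Let $y^K$ have generation $k\le N$. Since $v(y^K)>1$, the bound $U$ remains 1. With $\omega=|w-w_{k+1}|$, we have

$$A_k=k+1+\omega,\qquad A_{k-1}=k+1-\omega,\qquad A_j\le k\quad(j\le k-2).$$

A new backward piece is at least $s-k+1+\omega-\eta$. For $k=1$, this is at least $1-\eta$. For $k\ge2$, the inherited piece of the parent is at least $k+1-\omega-s-\eta$, so the larger of the two is at least $1-\eta$. Since $1-\eta>U-\epsilon$, statement (a) follows.

By (c) and admissibility, all selected pieces other than $\gamma s$ are forward. A forward subproblem therefore minimizes $\gamma s+\max\{0,M(w,t)-s\}$, where

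$$M(w,t)=k+1-\min\{\alpha(t)-\omega,\ \beta(t)+\omega\}\in[k+1-\eta,\ k+2].$$

Generations before $k-1$ do not contribute, because their $A_j$ are at most $k$.

For fixed $(w,t)$, the unique best choice is $s=M(w,t)$. This choice satisfies every constraint involving $s$. For fixed $t$, the unique best choice of $\omega$ is $\max\{0,(\alpha-\beta)/2\}\le\eta$. It gives $s=k+1-\Phi(t)$, with $0\le\Phi\le\eta$. This proves (b).

The new values exceed $\gamma s^K$, and they are at most $\gamma(N+1)<2/3=U-\epsilon$. Step 4 now gives (c). □

**Theorem 6.1.** Apply the algorithm to (12), with $y^1=(3N,0,0)$, $\epsilon=1/3$ and $0\le\delta\le6^{-n-4}$. For all admissible selections and all ways of breaking ties, it performs more than $2^n$ iterations without finding an ε-optimal point. In these iterations, one may take $n_c=2$ and $R=O(n)$.

**Proof.** One may take $\Lambda=3$ and $D=3N+1$, so $R=O(n)$. By Property 6.1, all stored forward solutions of generation at most $N$ become iterates while $U=1>v^*+\epsilon$. It remains to count them.

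Consider a forward subproblem formed at iteration $K$. The pieces of $K$ and of its ancestors other than iteration 1 each lie on one side, $t\ge t^J$ or $t\le t^J$. These inequalities define an interval $[a,b]\subset[0,1]$, which we call the *window*. One of its ends is $t^K$.

We claim that every right piece in the subproblem has $t^J\le a$, and every left piece has $t^J\ge b$. This needs proof only when $J$ is neither $K$ nor an ancestor of $K$. Let $J_0$ be the last common ancestor of $J$ and $K$. The two branches lie on opposite sides of $t^{J_0}$, say $t^J\le t^{J_0}\le a$. On the branch leading to $K$, the piece of $J$ was first selected after iteration $J$, and so at an iterate with $t\ge t^{J_0}$. By Definition 3.1(b), it is a right piece. This proves the claim.

It follows that no $T_j$ meets $(a,b)$, and that the feasible range of $t$ contains $[a+40\delta,\ b-40\delta]$.

Suppose that the subproblem is formed at generation $k\le N-2$, and that its window has length $\Delta>0$ with $\Delta\ge240\delta$. By symmetry, assume $t^K=a$. At the midpoint $\Phi\ge\eta_k\Delta/2$, whereas $\Phi(t)\le\eta_k(t-a)$ throughout the window. Hence the solution has $t'\ge a+\Delta/2$.

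When this solution becomes an iterate, its left forward subproblem has window $[a,t']$, of length $\Delta'\ge\Delta/2$. Let $t''$ be the $t$-coordinate of the solution of that subproblem. The argument just given shows that $t''\le a+\Delta'/2$.

For that subproblem, on $[a,a+\Delta'/3]$ we have

$$\beta(t)=\eta_k(t-a),\qquad \alpha(t)=\eta_{k+1}\min\{t-a',\ t'-t\},$$

for some $a'\in[-\infty,a]$. Since $\eta_k\le2\eta_{k+1}$, the quantity $\eta_{k+1}(t'-t)$ is at least both $\alpha$ and $\beta$ on this interval. Thus

$$\Phi(t)=\min\Big\{\eta_{k+1}(t-a'),\ \frac{\alpha(t)+\beta(t)}2\Big\}.$$

This is strictly increasing, because $\eta_k>\eta_{k+1}$. The point $a+\Delta'/3$ is feasible, so $t''\ge a+\Delta'/3$. Both forward subproblems formed at $t''$, in generation $k+2$, therefore have windows of length at least $\Delta/6$.

At generation 1, some window has length at least $1/2$. Since $240\delta\le6^{-n}/2$, the argument can be applied $n$ times. It yields $2^n$ feasible forward subproblems formed at generation $2n+1$. Their solutions give $2^n$ iterations of generation $N$, all after iteration 1. □

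## 7. Illustration: Loss of the Global Optimum

With the tree rule and $\delta=0$, the regions of the stored subproblems always cover $Y$. Each piece underestimates $v$ on its region, so the best iterate is ε-optimal at termination. The full rule lacks this guarantee.

Consider the minimization of $|y|^2$, bilinearized as in Section 11 of Ref. 1:

$$\min\ x\cdot y,\qquad\text{s.t.}\quad x=y,\quad x\in[-10,10]^2,\quad y=(s,t)\in Y. \tag{13}$$

Here $Y$ is the triangle with vertices $P_1=(-1,-1)$, $P_2=(1,-8)$ and $P_3=(2,3)$. Since $19P_1+P_2+9P_3=0$, the origin lies in $Y$, and $v^*=0$. Conditions (H) hold, with the unique multiplier $\lambda^K=-y^K$ for $x-y=0$.

**Property 7.1.** Let $0<\epsilon<1$ and $0\le\delta\le1$. Applied to (13) from $y^1=P_1$, the algorithm with the full rule stops with $U\ge1$.

**Proof.** We have $G^K(y)=y-y^K$. On their quadrants, the pieces equal $y^K\cdot y-10\|y-y^K\|_1$.

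At iteration 1, the two left quadrants contain no point of $Y$ except possibly $P_1$. Its value is 2, so they produce no iterate. The upper right piece is $-11(s+t)-20$, with minimum $-75$ at $P_3$. The lower right piece is $-11s+9t$, with minimum $-83$ at $P_2$.

Hence $y^2=P_2$, and all its descendants satisfy $t\le-1$. If $P_3$ later becomes an iterate, then $G^2(P_3)=(1,11)$. The full rule therefore selects a piece of iteration 2 that requires $s\ge1+\delta$. All descendants of $P_3$ inherit this constraint.

Every iterate thus satisfies $t\le-1$ or $s\ge1$, and so has $|y|^2\ge1$. The algorithm stops by Theorem 4.1. □

**Remark 7.1.** Theorem 7.2 of Ref. 1 therefore fails for the algorithm as stated there. The stored point $P_3$ represents the whole upper region. When it is removed, only the part with $s\ge1$ is searched.

## Conclusions

Under Conditions (H) and the bounds of Corollary 5.1, the finite ε-convergence theorem for GOP can be strengthened to an iteration bound of exp(O(ε^{-m/2})) for each fixed m ≥ 2. The order of the exponent cannot be reduced. This holds whether each subproblem uses a Lagrange function from every earlier iteration or only those of its ancestors. On problem (5), no value of the perturbation δ gives both a correct answer and a subexponential count. Exponential growth also occurs for bilinear programs with three complicating variables.

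Our hard instances change with the accuracy, and their number of x variables grows. It remains open whether a single fixed problem can force superpolynomial growth as ε tends to zero. The exact exponent for bilinear programs is also not determined here.

## References

1. FLOUDAS, C. A., and VISWESWARAN, V., A Primal-Relaxed Dual Global Optimization Approach, Journal of Optimization Theory and Applications, Vol. 78, pp. 187-225, 1993.

2. GEOFFRION, A. M., Generalized Benders Decomposition, Journal of Optimization Theory and Applications, Vol. 10, pp. 237-260, 1972.

3. VISWESWARAN, V., and FLOUDAS, C. A., New Properties and Computational Improvement of the GOP Algorithm for Problems with Quadratic Objective Functions and Constraints, Journal of Global Optimization, Vol. 3, pp. 439-462, 1993.

4. VISWESWARAN, V., and FLOUDAS, C. A., New Formulations and Branching Strategies for the GOP Algorithm, Global Optimization in Engineering Design, Edited by I. E. Grossmann, Kluwer, Dordrecht, 1996.

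5. LIU, W. B., and FLOUDAS, C. A., Generalized Primal-Relaxed Dual Approach for Global Optimization, Journal of Optimization Theory and Applications, Vol. 90, pp. 417-434, 1996.

6. GORSKI, J., PFEUFFER, F., and KLAMROTH, K., Biconvex Sets and Optimization with Biconvex Functions: A Survey and Extensions, Mathematical Methods of Operations Research, Vol. 66, pp. 373-407, 2007.

7. SADDIKI, H., TRAPP, A. C., and FLAHERTY, P., A Deterministic Global Optimization Method for Variational Inference, arXiv:1703.07169, 2017.

8. PIYAVSKII, S. A., An Algorithm for Finding the Absolute Extremum of a Function, USSR Computational Mathematics and Mathematical Physics, Vol. 12, pp. 57-67, 1972.

9. HANSEN, P., JAUMARD, B., and LU, S. H., On the Number of Iterations of Piyavskii's Global Optimization Algorithm, Mathematics of Operations Research, Vol. 16, pp. 334-350, 1991.

10. KANNAN, R., and BARTON, P. I., Convergence-Order Analysis of Branch-and-Bound Algorithms for Constrained Problems, Journal of Global Optimization, Vol. 71, pp. 753-813, 2018.

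11. NESTEROV, Y., Introductory Lectures on Convex Optimization, Section 3.3, Kluwer, Boston, 2004.

12. DEY, S. S., DUBEY, Y., and MOLINARO, M., Lower Bounds on the Size of General Branch-and-Bound Trees, arXiv:2103.09807, 2021.

13. DUDLEY, R. M., Metric Entropy of Some Classes of Sets with Differentiable Boundaries, Journal of Approximation Theory, Vol. 10, pp. 227-236, 1974.

14. BONNESEN, T., and FENCHEL, W., Theorie der konvexen Körper, Springer, Berlin, 1934.
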